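# STIFFNESS-UNIFORM A POSTERIORI RELIABILITY FOR SLOWLY DRIVEN FITZHUGH–NAGUMO WAVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual estimates for the FitzHugh–Nagumo system based on Gronwall's lemma lose a factor $e^{c/\varepsilon}$ over one action potential, where $\varepsilon$ is the recovery rate. We remove this factor on an interval or rectangle with no-flux boundary. The medium starts at rest and is driven by a slowly varying source obeying an explicit bound. Threshold stimuli are excluded by a pointwise condition that may be checked on a sufficiently resolved computed solution. On horizons of order $1/\varepsilon$, the recovery error and the time-averaged excitation error are bounded by a maximum-norm residual indicator. The constant, which is not explicit, and the required smallness of the indicator are independent of $\varepsilon$, the diffusion coefficient and the domain size. The estimate holds through nucleation, collision and repeated firing of waves, without spectral or geometric hypotheses. For the associated control problem, a polynomially large regularization parameter then suffices for uniqueness and control reliability, in place of an exponentially large one.

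**Keywords.** FitzHugh–Nagumo system, a posteriori estimate, singular perturbation, optimal control, exponential memory.

**2020 Mathematics Subject Classification.** Primary 65M15; Secondary 35B25, 35K57, 49K20.

## 1. Introduction

The FitzHugh–Nagumo system produces action potentials when recovery is much slower than excitation. We study it in this regime, in the form

$$
\begin{cases}
y_t-D\Delta y+f(y)+z=I:=F+u&\text{in }Q=\Omega\times(0,T),\\
z_t+bz-\varepsilon y=0&\text{in }Q,\\
\partial_ny=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=z(\cdot,0)=0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\le2$, is an interval or a rectangle, and $f(s)=s(s-a)(s-1)$ with $0<a<1$. The associated control problem is

$$
\min_{u_a\le u\le u_b}j(u),\qquad j(u)=\tfrac12\|y-y_d\|_Q^2+\tfrac12\|z-z_d\|_Q^2+\tfrac\alpha2\|u\|_Q^2,\tag{1.2}
$$

where $\|\cdot\|_Q$ is the norm of $L^2(Q)$.

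Phuong [18] proved residual reliability estimates for this problem with a Dirichlet condition, and listed parameter-uniform robustness as open. Those estimates use $f'\ge-\kappa$, with $\kappa=(1-a+a^2)/3$, and contain the factor $e^{(2\kappa+1)T}$. The same factor enters the lower bound imposed there on $\alpha$. One action potential lasts a time of order $1/\varepsilon$, so both become exponentially large as soon as the model describes an excitable medium.

Control theory for the system was developed by Casas, Ryll and Tröltzsch [7]. A posteriori estimators for monodomain models appear in Boey, Bourgault and Giordano [6] and in Ratti and Verani [19], whose reliability proof also uses Gronwall's lemma. Estep, Larson and Williams [12] instead compute stability factors numerically.

For the Allen–Cahn equation, Feng and Prohl [13] and Kessler, Nochetto and Schmidt [15] reduced the exponential to a polynomial by a spectral estimate. Bartels, Müller and Ortner [3] extended that method past topological changes. It does not carry over to (1.1). If $\Phi$ is a planar front of speed $c$ and $D=1$, then $e^{cx/2}\Phi'$ is an eigenfunction of $-\partial_x^2+f'(\Phi)$ with eigenvalue $-c^2/4$, and excitation fronts have $c$ of order one.

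Stability theory for pulses, planar fronts and wave trains [2, 10] concerns neighborhoods of one coherent structure. The limit $\varepsilon\to0$ is described formally in [20], and a one-dimensional limit problem is analyzed in [9]. We know of no estimate that is linear in the residual and uniform in $\varepsilon$ along a general wave pattern.

Our starting point is the memory formulation of [18], namely $z=\mathcal Z[y]$ with

$$
\mathcal Z[y](t)=\varepsilon\int_0^te^{-b(t-s)}y(s)\,\mathrm ds .
$$

We treat the error as a local shift in time. A shift by $\lambda$ may change $y$ by an amount of order one. It changes $\mathcal Z[y]$ only by $\varepsilon\lambda$ times the total variation of $y$ in time. If that variation is bounded, the feedback through $z$ acts on the slow time scale, and barriers can be built although the system has no comparison principle. Shifted barriers for scalar fronts are due to Fife and McLeod [14]; see also Berestycki and Hamel [5]. Lower bounds for the time derivative of monotone scalar solutions, obtained by compactness, appear in Zlatoš [21]. Barriers were used in numerical analysis by Nochetto and Verdi [17].

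Under assumptions (A1), (A2) and (N) of Section 2, we obtain the following results.

- The error in $z$ and the time-averaged error in $y$ are at most $C\eta$ at every point of $\Omega$, where $\eta$ is a residual indicator. The pointwise error in $y$ is at most $C\eta/\varepsilon$. The constant is independent of $\varepsilon$, $D$, $\Omega$ and the discretization (Theorem 2.1).
- No hypothesis on the fronts is needed. We prove that they cannot stall on any horizon of order $1/\varepsilon$ (Proposition 5.1).
- The exponential condition on $\alpha$ can be replaced by $\alpha\ge CD^{-d/2}|\Omega|\varepsilon^{-5}$ (Theorem 7.1).
- The factor $1/\varepsilon$ is attained by every solution that fires, and the exponential loss returns if (N) is dropped (Proposition 8.1).

Condition (N) is automatic for two broad classes of data (Proposition 8.2). The constants come from compactness arguments, so the estimator is reliable in the usual sense but is not a guaranteed numerical bound. Abrupt stimuli and general initial states, in particular spiral waves, are not treated. A Dirichlet boundary is covered until a wave approaches it (Corollary 6.1).

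Section 2 states the main estimate. Sections 3–5 analyze the exact state, and Section 6 completes the proof. Section 7 treats the control problem, Section 8 gives examples, and Section 9 concludes.

## 2. The state system, reconstructions and the main estimate

### 2.1. Normal form and assumptions

Put

$$
y_c=\frac{1+a}3,\qquad k=\sqrt{\kappa/3},\qquad g_0=2k^3,\qquad\beta=\frac b\varepsilon,\qquad\varphi(s)=s^3-\kappa s,
$$

and

$$
v=y-y_c,\qquad g=I-z-f(y_c),\qquad J=\varepsilon^{-1}I_t+\beta\big(I-f(y_c)\big)-y_c .
$$

Then (1.1) becomes

$$
v_t-D\Delta v+\varphi(v)=g,\qquad g_t=\varepsilon(J-v-\beta g).\tag{2.1}
$$

The two stable branches of the nullcline form the set $\mathcal S=\{(s,\varphi(s)):|s|\ge k\}$. They end at the *knees* $(-\sigma k,\sigma g_0)$. Throughout, $\sigma$ denotes either sign $\pm1$.

We extend $I,y,z$ by zero to $t<0$. The rest state is $(v,g)=(-y_c,g_r)$ with $g_r=-f(y_c)$. It satisfies $k<y_c<2k$ and $|g_r|<g_0$.

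Fix $K\ge1$ and $\nu>0$, and assume the following.

**(A1)** $0<\varepsilon\le1$, $0\le\beta\le K$ and $\varepsilon T\le K$. The even periodic extension of $I$ is smooth on $\mathbb R^d\times(-\infty,T]$. Its derivatives of order at most two in the slow variables $(\varepsilon x/\sqrt D,\ \varepsilon t)$ are bounded by $K$.

**(A2)** $|J|\le\sqrt\kappa-\nu$.

For a source with spatial derivatives of order one, (A1) allows every $D\le\varepsilon^2$. Assumption (A2) says that, at the level $g=0$ where planar fronts are at rest, $g$ increases on the lower branch and decreases on the upper one. For $I=0$ and small $\beta$, it amounts to the usual excitability condition $a<1/2$.

For a pair $(Y,Z)$, write $V=Y-y_c$ and $G=I-Z-f(y_c)$. The pair satisfies the *non-threshold condition* if, at every point and for both signs,

$$
\sigma V\le0\ \text{ and }\ \sigma G\ge g_0-\nu\quad\Longrightarrow\quad\sigma J+k-\beta g_0\ge\nu.\tag{N}
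$$

The last expression is the value of $\sigma g_t/\varepsilon$ at the knee. Thus a knee may be approached only where the drift carries the state over it. This excludes canard points; compare [16].

All conditions become weaker when $\nu$ decreases, so we assume $|g_r|<g_0-2\nu$.

### 2.2. The indicator

A *reconstruction* is a pair $Y,Z\in C(\overline Q)$ with $|Y|\le K$ and $Y\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)$. As in [18], its parabolic residual is

$$
\langle R,\psi\rangle=\langle I-Y_t-f(Y)-Z,\psi\rangle-D(\nabla Y,\nabla\psi).
$$

Let $w$ solve $w_t-D\Delta w+w=R$, with $w(0)=-Y(0)$ and the boundary condition of the state. Define

$$
\eta=\|w\|_\infty+\|\mathcal Z[Y]-Z\|_\infty .\tag{2.2}
$$

The second term is the memory defect of [18, Proposition 8.1]. The first involves only a stable linear equation that does not contain $\varepsilon$, and it can be estimated by maximum-norm techniques such as [11]. For example, suppose that a flux reconstruction gives $\langle R,\psi\rangle=(R_0,\psi)+\sum_i(R_i,\partial_i\psi)$. The heat kernel then yields

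$$
\|w\|_\infty\le\|Y(0)\|_\infty+\|R_0\|_\infty+D^{-1/2}\sum_i\|R_i\|_\infty .
$$

We measure the excitation error by

$$
|||e|||=\varepsilon\|e\|_\infty+\sup_x\ \varepsilon\int_0^T|e(x,t)|\,\mathrm dt .
$$

Note that $\|\mathcal Z[e]\|_\infty\le|||e|||$.

**Theorem 2.1.** *There are $C,\eta_0>0$, depending only on $a,K,\nu$, with the following property. Assume (A1) and (A2). Suppose that (N) holds for the exact state, or for one reconstruction with $\eta\le\eta_0$. Then every reconstruction satisfies*

$$
|||y-Y|||+\|z-Z\|_\infty\le C\eta .\tag{2.3}
$$

*Conversely, $\eta\le C(\|y-Y\|_\infty+\|z-Z\|_\infty)$.*

In all proofs we rescale $x$ so that $D=1$ and extend all functions evenly and periodically to $\mathbb R^d$.

The maximum principle gives $\sup|y|\le C(1+\sup|z|)$ on each interval $[0,t]$. Gronwall's lemma in the variable $\varepsilon t$ then bounds $y$ and $z$. Apply interior estimates to (2.1) and to

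$$
(\partial_t-\Delta+\varphi'(v))\,v_t=g_t .\tag{2.4}
$$

They show that $v,\nabla v,v_t$ are uniformly Hölder continuous and that

$$
|v|+|g|+|\nabla v|+|v_t|\le C_0,\qquad|g_t|+|J_t|+|\nabla J|\le C_0\varepsilon,\tag{2.5}
$$

with $C_0=C_0(a,K)\ge1$.

### 2.3. Facts about the scalar equation

For a constant $\gamma$, consider bounded solutions of

$$
W_t-\Delta W+\varphi(W)=\gamma\quad\text{in }\mathbb R^d\tag{2.6}
$$

that exist for all sufficiently negative times. Let $h_-(\gamma)$ and $h_+(\gamma)$ be the smallest and largest roots of $\varphi=\gamma$. Comparison with the ODE gives $h_-\le W\le h_+$. We use four classical facts, in which balls are closed.

**(F1)** For each $\gamma_1>0$ there are $R,\ell>0$ with the following property. If $\gamma\ge\gamma_1$ and $W(\cdot,0)\ge k/2$ on $B_R$, then $W(\cdot,\ell)>k/2$ on $B_{R+1}$.

**(F2)** For each $c>0$ there are $\gamma_1,\ell>0$ with the following property. If $|\gamma|\le\gamma_1$ and $W(\cdot,0)\le-k/2$ on $B_{c\ell}$, then $W(0,\ell)<-k/2$.

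**(F3)** If $\gamma=g_0$ and $W\not\equiv-k$, then $W\to2k$ locally uniformly as $t\to\infty$.

**(F4)** Let $\gamma\ne0$ and let $U$ be a bounded stationary solution. Then either $U$ is a constant with $(U,\gamma)\in\mathcal S$, or $-\Delta+\varphi'(U)$ has a negative principal Dirichlet eigenvalue on all large balls.

Fact (F1) follows by comparison from the invasion theorem of Aronson and Weinberger [1]: data above the threshold on a large ball converge locally uniformly to the favored state.

For $\gamma=0$, a ball of radius $R\gg1$ occupied by one phase persists for a time of order $R^2$; see Chen [8]. This gives (F2) for $\gamma=0$ and large $\ell$, and continuous dependence gives it for small $|\gamma|$.

Fact (F3) is the hair-trigger effect [1]. It holds for monostable reactions bounded below by a multiple of $s^{1+2/d}$ near $s=0$. Here $g_0-\varphi(W)=(W+k)^2(2k-W)$ and $d\le2$.

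For (F4), suppose that no ball has a negative eigenvalue. Then the linearized equation has a positive solution $\psi$ on $\mathbb R^d$. Since $d\le2$, the Liouville theorem of [4] makes each $\partial_iU/\psi$ constant. Hence $U$ is constant, or one-dimensional and strictly monotone. In the second case it joins two roots of $\varphi=\gamma$ between which $\varphi-\gamma$ has integral zero. This requires $\gamma=0$.

The conclusions of (F1) and (F2) are strict. By compactness, they remain valid for solutions with a given bound whose source is sufficiently close to $\gamma$ on a sufficiently large cylinder.

## 3. The structure of the exact state

Theorem 2.1 will be proved by continuation in time. Let $0<\rho\le k^3/4$ and $T_1\le T$. In Sections 3–5 we assume the following *working hypothesis* (H) for $t\le T_1$:

- **(H1)** $|v|<k/2$ implies $|g|\ge4\rho$;
- **(H2)** $\sigma v<-k/2$ and $\sigma g>g_0-\nu/2$ imply $\sigma J+k-\beta g_0\ge\nu/2$;
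- **(H3)** $|\nabla g|\le\sqrt\varepsilon$.

All statements in these sections concern $t\le T_1$. Constants may depend on $a,K,\nu,\rho$ unless stated otherwise.

Take any sequence of such solutions with $\varepsilon\to0$, and translate arbitrary points to the origin. Along a subsequence, $g$ converges locally uniformly to a constant $\gamma$. Moreover, $v,\nabla v,v_t$ converge to a solution $W$ of (2.6) and its derivatives. We call $(W,\gamma)$ a *limit* at those points.

We also need a local estimate. Suppose that $e_t-\Delta e+qe=h$, with $q\ge\kappa/2$, on the backward cylinder of radius and length $\varepsilon^{-1/4}$ with vertex $(x,t)$. Comparison with a sum of exponentials gives

$$
|e(x,t)|\le2\kappa^{-1}\sup|h|+C\exp(-c\varepsilon^{-1/4})\sup|e| .\tag{3.1}
$$

On this cylinder $g$ varies by $O(\varepsilon^{1/4})$.

**Lemma 3.1.** *Every limit with $|\gamma|\le3\rho$ is a constant on $\mathcal S$. For small $\varepsilon$, we have $|v|>3k/2$ and $\varphi'(v)>\kappa$ where $|g|\le3\rho$. We also have $|v_t|\le C_1\varepsilon$ where $|g|\le2\rho$.*

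*Proof.* By (H1), such a limit satisfies $W\le-k/2$ everywhere or $W\ge k/2$ everywhere. Since $\varphi(-k/2)=11k^3/8>|\gamma|$, comparison with the ODE gives $W\equiv h_\mp(\gamma)$. These roots have modulus greater than $3k/2$, because $\varphi(3k/2)=-9k^3/8$. Compactness proves the second assertion. The third follows from (2.4) and (3.1). □

**Proposition 3.2.** *There is $B$ such that, for every small $\delta>0$, there is $m>0$ with the following property. If $\varepsilon\le m^2$, then*

$$
\sigma v_t\ge-B\varepsilon\quad\text{wherever }\sigma g\ge-2\rho,\tag{3.2}
$$

$$
\operatorname{dist}((v,g),\mathcal S)<\delta\quad\text{wherever }|v_t|\le m.\tag{3.3}
$$

*Proof.* Choose $\zeta\in(0,k/8)$ with $2\zeta<y_c-k$. By (2.1) and (H2), we may take it so small that

$$
\sigma g_t\ge\nu\varepsilon/4\quad\text{if }|\sigma v+k|\le3\zeta\text{ and }|\sigma g-g_0|\le3\zeta .\tag{3.4}
$$

Fix $B>\max\{C_1,\,C_0/(12k\zeta)\}$. Let $\omega$ be a smooth function with values in $[-B,0]$, equal to $0$ for $|s+k|\le\zeta$ and to $-B$ for $|s+k|\ge2\zeta$. Call a point *bad* if

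- (a) $\sigma g\ge0$ and $\sigma v_t\le\varepsilon\omega(\sigma v)$ for some $\sigma$, or
- (b) $|v_t|\le m$ and $\operatorname{dist}((v,g),\mathcal S)\ge\delta$.

By Lemma 3.1, it suffices to exclude bad points for small $m$. They form a closed subset of $\{t>0\}$. Suppose that they exist along a sequence with $m\to0$ and $\varepsilon\le m^2$. Translate an earliest bad point to the origin, and let $(W,\gamma)$ be a limit.

Lemma 3.1 gives $|\gamma|\ge2\rho$ in both cases. By symmetry, take $\gamma>0$. In case (a), equality holds at the origin by continuity. For bounded $x$ and $-2\varepsilon^{-3/4}\le t\le0$, we have

$$
g=\gamma+o(1),\qquad v_t\ge-B\varepsilon .\tag{3.5}
$$

Thus $W_t\ge0$ and $W_t(0,0)=0$. The strong maximum principle shows that $W=U(x)$ is stationary.

*Step 1: $U$ is not a constant on $\mathcal S$.* This is clear in case (b). In case (a), the function $v_t-\varepsilon\omega(v)$ reaches zero from above at the origin. Hence $(\partial_t-\Delta)(v_t-\varepsilon\omega(v))\le0$ there, that is,

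$$
g_t/\varepsilon\le\varphi'(v)\omega(v)+\omega'(v)\big(g-\varphi(v)\big)-\omega''(v)|\nabla v|^2 .
$$

If $U$ is a constant on $\mathcal S$, the right side tends to $\varphi'(U)\omega(U)\le0$. For $|U+k|\le2\zeta$ we have $|\gamma-g_0|\le2\zeta$, and this contradicts (3.4). Otherwise $\varphi'(U)\omega(U)\le-12k\zeta B<-C_0$, which contradicts (2.5).

*Step 2: $v$ has been close to $U$ for a long time.* By (F4), on any large ball $B_R$ there is a positive Dirichlet eigenfunction $\psi$ with

$$
-\Delta\psi+\varphi'(U)\psi=-\mu_0\psi,\qquad\mu_0>0,\qquad\int\psi=1 .
$$

We claim that $v\to U$ uniformly on $B_R\times[-\varepsilon^{-3/4},0]$. By (3.5), $v\le U+o(1)$ there.

If the claim fails, then for any small fixed $\theta>0$ there are times in this window at which $\int(U-v)\psi=\theta$. These times tend to $-\infty$, since $W$ is stationary. A limit $\widetilde W$ at these times is therefore defined for all $t$. It satisfies $\widetilde W_t\ge0$ and $E:=U-\widetilde W\ge0$.

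The parabolic Harnack inequality gives

$$
\sup_{B_R}E(\cdot,0)\le C_R\int E(\cdot,1)\psi\le C_R\theta .
$$

Test the equation for $E$ with $\psi$. The boundary term has a favorable sign, so at time zero

$$
0\ge\frac{\mathrm d}{\mathrm dt}\int E\psi\ge(\mu_0-CC_R\theta)\,\theta .
$$

This is false for small $\theta$, and the claim follows.

*Step 3: contradiction.* Fix $x$. By the mean value theorem, $|v_t|\le C\varepsilon^{3/4}<m$ at some negative time in the window. That point is not bad. Step 2 therefore gives

$$
\operatorname{dist}((U(x),\gamma),\mathcal S)\le\delta\quad\text{for all }x .
$$

The negative eigenvalue forces $|U|<k$ somewhere. As $\gamma>0$, it follows that $|\gamma-g_0|\le C\delta$. By connectedness, $|U+k|\le C\sqrt\delta$ everywhere.

For small $\delta$, we thus have $\omega(v)=0$ on $B_R$ throughout the window. Hence $v_t\ge0$ there, and (3.4) applies. Testing (2.4) with $\psi$ gives

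$$
\frac{\mathrm d}{\mathrm dt}\int v_t\psi\ge\frac{\mu_0}2\int v_t\psi+\frac{\nu\varepsilon}4 .
$$

At time zero, $\int v_t\psi\ge c\varepsilon\exp(\mu_0\varepsilon^{-3/4}/2)$. This contradicts (2.5). □

Cover $[0,T_1]$ by intervals of length $2\rho/(C_0\varepsilon)$. On each of them, (3.2) applies at a given $x$ with one fixed sign. Consequently,

$$
\sup_x\int_0^{T_1}|v_t(x,t)|\,\mathrm dt\le N_0,\tag{3.6}
$$

with $N_0$ independent of $\varepsilon$ and $\delta$.

## 4. Stability by time shifts

Near a knee the reaction provides no damping. The next lemma says that a solution found near a knee cannot have fired shortly before. It requires no regularity of the source beyond boundedness.

**Lemma 4.1.** *For all $\theta,C'>0$ there is $\vartheta\in(0,\theta)$ with the following property. Let $w_t-\Delta w+\varphi(w)=q$ on $B_{1/\vartheta}(x)\times[t_1-1/\vartheta,t_2]$, with $|w|\le C'$ and $|q-g_0|\le\vartheta$. If $w(x,t_2)\le-k+\vartheta$, then $|w(x,t)+k|\le\theta$ for all $t\in[t_1,t_2]$.*

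*Proof.* Suppose that this fails along a sequence $\vartheta\to0$. All limits at points of $\{x\}\times[t_1,t_2]$ solve (2.6) with $\gamma=g_0$, so they are at least $-k$. Hence $w(x,s)>-k+\theta$ for some $s\in[t_1,t_2]$. By the strong maximum principle, the limit at $(x,t_2)$ is identically $-k$. In particular, $t_2-s\to\infty$.

Take $R,\ell$ from (F1) with $\gamma_1=g_0$. By (F3), applied to the limit at $(x,s)$, we have $w\ge k/2$ on $B_R(x)$ at some time before $t_2$. By (F1), this recurs every $\ell$ time units up to $t_2$. That is incompatible with the limit at $(x,t_2)$. □

**Proposition 4.2.** *There are $C,\eta_1,\varepsilon_1>0$ with the following property. Let $\varepsilon\le\varepsilon_1$, and let $(\hat y,\hat z)$ solve (1.1) with source $I+r$, where $\|r\|_\infty\le\eta\le\eta_1$. Put $\hat v=\hat y-y_c$. Then there is $\lambda_*\le C\eta/\varepsilon$ such that*

$$
\sigma v(x,t-\lambda_*)-C\eta\le\sigma\hat v(x,t)\le\sigma v(x,t+\lambda_*)+C\eta\tag{4.1}
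$$

*whenever $\sigma g(x,t)\ge0$ and $t\le T_1-\lambda_*$. Moreover, $|||y-\hat y|||\le C\eta$ on $[0,T_1]$.*

*Proof.* By approximation, assume that $\eta>0$ and that $r$ is smooth and vanishes for $t\le0$. With $\hat g=I-\hat z-f(y_c)$, we have

$$
\hat v_t-\Delta\hat v+\varphi(\hat v)=\hat g+r,\qquad\hat g_t=\varepsilon(J-\hat v-\beta\hat g).
$$

Put $A=8N_0+1$. The other constants are fixed in this order:

1. $\theta$ small, and $\vartheta$ from Lemma 4.1;
2. $M\ge2B+8A/\kappa$ large;
3. $\delta$ small, and $m$ from Proposition 3.2;
4. $\Lambda\ge2M+1$ large;
5. $\eta_1$ and $\varepsilon_1$ small.

Define

$$
\mu(t)=\Lambda\eta\,e^{\Lambda\varepsilon t},\qquad\lambda(t)=\mu(t)/\varepsilon,\qquad\lambda_*=\Lambda e^{\Lambda K}\eta/\varepsilon .
$$

The last choice makes $\mu$ as small as we wish. In particular, we may assume $e^{\Lambda\mu}\le2$ and $C_0\mu<\rho/2$. We claim that

$$
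\sigma v(x,t-\lambda(t))-M\mu(t)<\sigma\hat v(x,t)<\sigma v(x,t+\lambda(t))+M\mu(t)\tag{4.2}
$$

whenever $\sigma g(x,t)\ge0$ and $t\le T_1-\lambda_*$.

By (3.2), the number $\sigma v(x,t)$ lies between these two barriers, at distance at least $(M-B)\mu$ from each. So (4.2) holds for $t\le0$. Suppose that it first fails at $(x,t)$.

*Step 1: the memory.* At any point with time $\tau\le t$,

$$
|\hat v-v|\le\int_{\tau-\lambda(\tau)}^{\tau+\lambda(\tau)}|v_t|+2M\mu(\tau).\tag{4.3}
$$

A given time $s$ belongs to this integration interval only for a set of $\tau$ of measure at most $4\lambda(s)$. Fubini's theorem gives

$$
|\hat g-g|(\cdot,\tau)\le\varepsilon\int_0^\tau|\hat v-v|\le4\int_0^{\tau+\lambda(\tau)}\mu|v_t|+\frac{2M}\Lambda\mu(\tau).\tag{4.4}
$$

Since $|r|\le\mu/\Lambda$, (3.6) yields $|\hat g-g|+|r|\le A\mu$.

*Step 2: the failure is not in $\{|g|\le\rho\}$.* Suppose it is. On the cylinder of (3.1), Lemma 3.1 and (4.3) give $|\hat v-v|\le4M\mu$ and $\varphi'(v)>\kappa$. So (3.1) applies to $\hat v-v$. For small $\varepsilon$,

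$$
|\hat v-v|(x,t)\le(2A/\kappa+M/2)\,\mu<(M-B)\mu .
$$

Hence (4.2) does not fail there.

*Step 3: the contact inequality.* By symmetry, take $g(x,t)>\rho$. From now on $\mu=\mu(t)$ and $\lambda=\lambda(t)$. For one choice of sign,

$$
\hat v(x,t)=v(x,s)\pm M\mu,\qquad s=t\pm\lambda .
$$

The gap between this barrier and $\hat v$ reaches zero from above. Apply $\partial_t-\Delta$ to the gap, use $\lambda'=\Lambda\mu$, and divide by $\mu$. With $v$ and $v_t$ evaluated at $(x,s)$, we obtain

$$
0\ge\Lambda(v_t+M\varepsilon)+M\varphi'(v)+\Gamma-\Lambda^{-1}-CM^2\mu,\qquad
\Gamma:=\pm\frac{g(x,s)-\hat g(x,t)}\mu .\tag{4.5}
$$

Here $g(x,s)>0$, $v_t+M\varepsilon\ge0$ and $|\Gamma|\le C_0+A$. We show that one of the first three terms always makes the right side positive.

*Case 1: $|v_t|>m$.* By (3.2), $v_t>m$. Then (4.5) is false once $\Lambda m>M\kappa+C_0+A+2$.

*Case 2: $|v_t|\le m$, and $v>0$ or $g(x,s)<g_0-\vartheta/4$.* For small $\delta$, (3.3) gives $\varphi'(v)\ge c_\vartheta>0$. Then (4.5) is false once $Mc_\vartheta>C_0+A+2$.

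*Case 3: the remaining case.* By (3.3), at $(x,s)$ we have

$$
v\le-k+\delta,\qquad|g-g_0|\le\vartheta/4,\qquad\varphi'(v)\ge-C\delta .
$$

Put $\vartheta_1=\vartheta/(4C_0)$ and $t'=t-2\lambda$. By (2.5), (H3) and Step 1, Lemma 4.1 applies to $v$ on $[s-\vartheta_1/\varepsilon,s]$, which contains $[t',s]$. It also applies to $\hat v$ on $[t',t]$. At the point $x$, both functions therefore stay within $\theta$ of $-k$ on their respective intervals.

It follows that $g_t$ on $[t',s]$ and $\hat g_t$ on $[t',t]$ both equal

$$
\varepsilon\big(J(x,s)+k-\beta g_0+O(\theta)\big).
$$

Integrating from $t'$ and using (H2) gives

$$
\Gamma\ge\nu/2-C\theta-\mu^{-1}|\hat g-g|(x,t').
$$

By (3.2), the variation of $v(x,\cdot)$ on $[s-\vartheta_1/\varepsilon,s]$ is at most $2\theta+2B\vartheta_1$. Since $t'+\lambda(t')\le s$, (4.4) gives

$$
\mu^{-1}|\hat g-g|(x,t')\le8\big(2\theta+2B\theta+N_0e^{-\Lambda\vartheta_1}\big)+2M/\Lambda .
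$$

The choices of $\theta$ and $\Lambda$ now give $\Gamma\ge\nu/4$. Then (4.5) is false once $CM\delta+\Lambda^{-1}+CM^2\mu<\nu/4$.

This proves (4.2), and (4.1) follows from (3.2). On $[0,T_1-\lambda_*]$, the norm estimate follows from (2.5), (4.3) and (4.4).

*Step 4: the final interval.* It contributes at most $C\varepsilon\lambda_*\le C\eta$ to the integral part of the norm. If $\lambda_*\ge1$, the bound $\varepsilon\|y-\hat y\|_\infty\le C\eta$ is trivial. If $\lambda_*<1$, it extends to $T_1$ by Gronwall's lemma on an interval of length less than one. □

**Corollary 4.3.** *For small $\varepsilon$, we have $|\nabla g|\le C\varepsilon$.*

*Proof.* The translate $y(\cdot+h,\cdot)$ has source $I+r$ with $\|r\|_\infty\le C\varepsilon|h|$. The preceding proof uses only periodicity of $r$. Hence $|z(x+h,t)-z(x,t)|\le C\varepsilon|h|$ for small $h$. □

## 5. Fronts do not stall

We now improve (H1). It is essential that the constant below does not depend on $\rho$.

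**Proposition 5.1.** *There is $\gamma_*\in(0,k^3)$, depending only on $a,K,\nu$, with the following property. For every $\rho$ and all $\varepsilon\le\varepsilon_2(a,K,\nu,\rho)$, hypothesis (H) implies*

$$
|g|\ge\gamma_*\quad\text{wherever }|v|\le k/2 .
$$

*Proof.* Terms $O(1)$ and $o(1)$ refer to $\varepsilon\to0$ with $\rho$ fixed.

In the strip $|v|\le k/2$ we have $|g|>3\rho$. By Proposition 3.2, $v_t$ has the sign of $g$ there, and $|v_t|>m$. Thus $v(x,\cdot)$ crosses the strip alternately upward and downward, and each crossing takes a time at most $k/m$.

Let $t_n(x)$ be the time at which the $n$th crossing begins, and call $(x,t_n(x))$ an *$n$th onset*. Put $t_n(x)=T_1$ if there is no such crossing, and let $\sigma_n=(-1)^{n+1}$. By the implicit function theorem, $t_n$ is Lipschitz with constant $C_0/m$, and the $n$th onsets form a closed set.

By Corollary 4.3, $\sigma_ng>0$ within space-time distance $c_\rho/\varepsilon$ of an $n$th onset. No crossing in the opposite direction occurs there. In this neighborhood, therefore,

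$$
\sigma_nv<-k/2\ \text{ for }t<t_n(x),\qquad\sigma_nv>-k/2\ \text{ for }t>t_n(x).\tag{5.1}
$$

*Step 1: the number of crossings is bounded independently of $\rho$.* At an earliest $n$th onset, $\sigma_nv$ has a local maximum in space and $\sigma_nv_t>0$. So (2.1) gives $\sigma_ng>\varphi(-k/2)>k^3$. If $n\ge2$, then $\sigma_ng$ was negative at the previous onset at the same $x$. The earliest $n$th onset is therefore at least $k^3/(C_0\varepsilon)$ later than the earliest $(n-1)$th onset. Hence

$$
n\le1+C_0K/k^3 .
$$

We prove by induction that $\sigma_ng\ge\gamma_n$ at all $n$th onsets, with $\gamma_n>0$ independent of $\rho$. Assume this for all indices $i<n$.

*Step 2: earlier fronts have a minimal speed.* Take $R,\ell$ from (F1) for the lower bound $\gamma_i/2$. A time $O(1)$ after an $i$th onset at $x$, we have $\sigma_iv\ge k/2$ on $B_R(x)$, unless $T_1$ has been reached. Iterating (F1) gives

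$$
t_i(x')\le t_i(x)+\ell|x-x'|+O(1)\qquad\text{for }|x-x'|\le\varepsilon^{-1/2}.
$$

Adding such estimates along a segment, we obtain

$$
\varepsilon|t_i(x)-t_i(x')|\le\ell\varepsilon|x-x'|+o(1)\qquad\text{for }\varepsilon|x-x'|\le1.\tag{5.2}
$$

Here $\ell$ does not depend on $\rho$.

*Step 3: the medium ahead of the $n$th front is regular.* We claim that

$$
|g(x,t)-g(x',t)|\le L_n\varepsilon|x-x'|+o(1)\tag{5.3}
$$

for $t\le\min\{t_n(x),t_n(x')\}$ and $\varepsilon|x-x'|\le1$, with $L_n$ independent of $\rho$. The difference $e=g(x,\cdot)-g(x',\cdot)$ vanishes initially and satisfies

$$
\partial_t|e|\le C_0\varepsilon^2|x-x'|-\varepsilon\operatorname{sgn}(e)\big(v(x,t)-v(x',t)\big).
$$

Fix a small $\delta$ and the corresponding $m$. Suppose that both points are on the same side of the strip and both have $|v_t|\le m$. Then both are within $\delta$ of the same branch of $\mathcal S$. That branch is an increasing graph over $g$, Hölder continuous with exponent $1/2$. So the last term is at most $C\varepsilon\sqrt\delta$.

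By (3.6), all other times have measure at most $\sum_{i<n}|t_i(x)-t_i(x')|+O(1)$. At these times the last term is at most $2C_0\varepsilon$. Integrate and use (5.2). Since $\delta$ is arbitrary, (5.3) follows.

*Step 4: the induction step.* By symmetry, take $\sigma_n=1$. Apply (F2) with $c=\min\{1,\nu/(4L_n)\}$, and call the resulting constants $2\gamma_n$ and $\ell$. By (A2) and $h_-(0)=-\sqrt\kappa$, we may decrease $\gamma_n$ so that

$$
J-h_-(\gamma)-\beta\gamma\ge3\nu/4\qquad\text{for }|\gamma|\le2\gamma_n .\tag{5.4}
$$

Let $(x,t)$ minimize $g$ among the $n$th onsets, and suppose that $g(x,t)<\gamma_n$. Choose $s\in(0,1)$, depending on $\rho$ but not on $\varepsilon$, such that (5.1) and $0<g<2\gamma_n$ hold within distance $2s/\varepsilon$ of $(x,t)$.

Iterate the contrapositive of (F2) backward in time. This gives a point $(x',t')$ with

$$
v(x',t')\ge-k/2,\qquad\varepsilon(t-t')=s+o(1),\qquad|x-x'|\le c(t-t').
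$$

By (5.1), after moving $x'$ toward $x$ we may assume that $(x',t')$ is an $n$th onset.

On $[t',t]$, the state at $x$ is close to the lower branch except on a set of times of measure $O(1)$, by (3.3) and (3.6). Hence (5.4) gives $g(x,t')\le g(x,t)-\nu s/2+o(1)$. With (5.3),

$$
g(x',t')\le g(x,t)-\nu s/4+o(1).
$$

This contradicts minimality and completes the induction.

Every point of the strip follows an onset by a time at most $k/m$. By Step 1, we may take $\gamma_*=\frac12\min\{k^3,\min_n\gamma_n\}$. □

## 6. State reliability

*Proof of Theorem 2.1.* For $\eta$ bounded below by a positive constant, (2.3) follows from the boundedness of $y$ and $Y$. So let $\eta$ be small. Put $\hat y=Y+w$ and $\hat z=\mathcal Z[\hat y]$. Then

$$
\|\hat y-Y\|_\infty+\|\hat z-Z\|_\infty\le C\eta .
$$

The pair $(\hat y,\hat z)$ solves (1.1) with source $I+r$, where

$$
r=f(\hat y)-f(Y)-w+\hat z-Z,\qquad\|r\|_\infty\le C\eta .\tag{6.1}
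$$

If $\varepsilon$ is bounded below, then $T$ is bounded above and Gronwall's lemma proves (2.3). So let $\varepsilon$ be small, and fix $\rho=\gamma_*/8$. By Proposition 4.2, it suffices to prove (H) with $T_1=T$.

Hypothesis (H) holds for $T_1=0$ and is closed in time. Let $T_1\le T$ be maximal. Proposition 5.1 and Corollary 4.3 give (H1) and (H3) with a strict margin. If the exact state satisfies (N), the same is true of (H2).

Otherwise, let $(Y,Z)$ be the reconstruction satisfying (N). Suppose that $\sigma v\le-k/2$ and $\sigma g\ge g_0-\nu/2$ at a point $(x,t)$ with $t\le T_1$. Put $t'=t-\lambda_*$. For small $\eta_0$ we have $\sigma g(x,t')\ge g_0-3\nu/4$, so $t'>0$. By Proposition 4.2,

$$
\sigma V(x,t')\le\sigma v(x,t)+C\eta<0,\qquad\sigma G(x,t')\ge g_0-\nu .
$$

Condition (N) at $(x,t')$ and (2.5) give

$$
\sigma J(x,t)+k-\beta g_0\ge\nu-C\eta>\nu/2 .
$$

Thus all three conditions hold strictly. By compactness of the period cell, $T_1=T$.

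For the converse, $e=y-Y$ satisfies $e(0)=w(0)$ and

$$
(\partial_t-\Delta+1)(e-w)=e-f(y)+f(Y)-(z-Z).
$$

The maximum principle bounds $w$. The identity $\mathcal Z[Y]-Z=z-Z-\mathcal Z[e]$ bounds the memory defect. □

The setting of [18] is covered until a wave approaches the boundary. Put $y_*=y_c-k>0$.

**Corollary 6.1.** *Let $\Omega$ be a bounded interval or Lipschitz polygon, with homogeneous Dirichlet conditions for $y$, $Y$ and $w$. Suppose that $I=0$ and $|Y|\le y_*/2$ in the collar $\{\operatorname{dist}(x,\partial\Omega)<\nu\sqrt D/\varepsilon\}$. Assume (A1) for the extension of $I$ by zero, (A2), and (N) for $(Y,Z)$. There are $C,c,\eta_0>0$, depending only on $a,K,\nu$, such that $\eta\le\eta_0$ implies*

$$
|||y-Y|||+\|z-Z\|_\infty\le C(\eta+e^{-c/\varepsilon}).
$$

*Proof.* We may take $\varepsilon$ small. Let $(y',z')$ be a Dirichlet solution with source $I+r$, where $|r|\le\eta'$. Suppose that $|y'|\le3y_*/4$ in the collar up to some time. There $f(y')=qy'$ with $q\ge q_0>0$.

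Let $\tilde d$ be the distance to $\partial\Omega$, mollified at unit scale. For small $c_1>0$, the weight

$$
\omega=\eta'+\exp\big(c_1(\tilde d-\nu/\varepsilon)\big)
$$

satisfies $-\Delta\omega+q\omega\ge q_0\omega/2$. By the maximum principle, the supremum $n(t)$ of $|y'|/\omega$ over the collar up to time $t$ obeys $n(t)\le C+C\varepsilon\int_0^tn$. Hence $n\le C$.

Choose a cutoff $\chi$ that rises from $0$ to $1$ at distances between $1$ and $4$ from $\partial\Omega$. By interior gradient estimates, $(\chi y',\chi z')$ solves (1.1) on a large box, with source $I+O(\eta'+e^{-c/\varepsilon})$. Let $y^\square$ be the solution on that box with source $I$.

Apply this first to $y'=Y+w$. The pair $(\chi Y,\chi Z)$ satisfies (N), since it is close to rest where $\chi\ne1$. The preceding proof shows that $y^\square$ satisfies (H) on $[0,T]$ and that $|||y^\square-\chi Y|||\le C(\eta+e^{-c/\varepsilon})$. By (4.1) and Lemma 3.1, $|y^\square|\le2y_*/3$ in the collar up to time $T-2\lambda_*$.

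Next take $y'=y$. As long as $|y|\le3y_*/4$ in the collar, Proposition 4.2 gives $|||\chi y-y^\square|||\le Ce^{-c/\varepsilon}$. By continuation, both bounds persist up to $T-2\lambda_*$. The remaining interval is handled as in Step 4 of that proposition. □

## 7. Adjoint and optimal-control reliability

We return to the no-flux condition. In this section, $I=F$ satisfies the hypotheses of Theorem 2.1, the sides of $\Omega$ have length at least $\sqrt D$, and

$$
-K\le u_a\le0\le u_b\le K,\qquad|y_d|,|z_d|\le K .
$$

Admissible controls need not vary slowly. Put

$$
N=D^{-d/2}|\Omega|/\varepsilon,\qquad\mathcal K=\{u:\ u_a\le u\le u_b,\ \ \alpha\|u\|_Q^2\le4j(0)\}.
$$

Let $U\in\mathcal K$, and let $(Y,Z)$ be a reconstruction with indicator $\eta$ for the source $F+U$. For a conforming approximate adjoint $P$, set $\eta_p=\|w_p\|_Q$, where $w_p(T)=-P(T)$ and

$$
(-\partial_t-D\Delta+1)w_p=Y-y_d+\mathcal Z^*[Z-z_d-P]+P_t+D\Delta P-f'(Y)P .
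$$

Let $\eta_u$ be the normal-cone residual of [18]. It is the $L^2(Q)$ distance from $-(\alpha U+P)$ to the normal cone of the control box at $U$.

**Theorem 7.1.** *Under these assumptions there are $C_*,C,c>0$, depending only on $a,K,\nu$, with the following property. If $\alpha\ge C_*N\varepsilon^{-4}$, then (1.2) has a unique global minimizer $\bar u$. If also $\eta\le c\varepsilon^2$, then*

$$
\|\bar u-U\|_Q\le\frac2\alpha\,\eta_u+\frac{C\sqrt N}{\alpha\varepsilon}\Big(\eta_p+\frac{|Q|^{1/2}+\|P\|_Q}\varepsilon\,\eta\Big).
$$

*Proof.* The statement is invariant under spatial rescaling, so let $D=1$. Write $y_u$ for the state of the control $u$, and $y^0$ for the uncontrolled state. For a bounded potential $q$, let

$$
S_q=(\partial_t-\Delta+q+\mathcal Z)^{-1},\qquad\mathcal G=(\partial_t-\Delta+1)^{-1},
$$

with zero initial data.

*Linear estimates.* Differentiating (2.3) with respect to a bounded perturbation of the source gives

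$$
|||S_qh|||\le C\|h\|_\infty\tag{7.1}
$$

for $q=f'(y^0)$. A Neumann series extends this to all $q$ with $\|q-f'(y^0)\|_\infty\le c_1\varepsilon$.

With $\mathcal B=1-q-\mathcal Z$ we have $S_q=\mathcal G+S_q\mathcal B\mathcal G$. The operator $\mathcal B$ is bounded on every $L^p(Q)$. The operator $\mathcal G$ is bounded from $L^{p_1}$ to $L^{p_2}$ when $0\le1/p_1-1/p_2\le1/3$. Iterating the identity twice gives

$$
S_qh=\xi_1+\xi_2,\qquad\|\xi_1\|_Q+\varepsilon\|\xi_2\|_\infty\le C\|h\|_Q .\tag{7.2}
$$

In particular, $\|S_q\|_{L^2\to L^2}\le C\sqrt N/\varepsilon$. By (7.1), $\|S_q\|_{L^\infty\to L^1}\le CN$. Three iterations then give $\|S_q\|_{L^1\to L^1}\le CN$.

*States of controls in $\mathcal K$.* For $u\in\mathcal K$ we have $\|u\|_Q\le CC_*^{-1/2}\varepsilon^2$. Regard $y_u-\mathcal Gu$, with its exact memory, as a reconstruction for the source $F$. Its residual is bounded in $L^3$ by $C\|\mathcal Gu\|_{L^3}\le C\|u\|_Q$. So its indicator is at most $C\|u\|_Q$. Also $\|\mathcal Gu\|_\infty\le C\|u\|_Q^{2/3}$.

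By Theorem 2.1, $\varepsilon^{-1}\|y_u-y^0\|_\infty$ is small when $C_*$ is large. The same holds for $y_{u+r}$ if $\varepsilon^{-2}\|r\|_\infty$ is small. The linear estimates therefore apply at all these states.

*Convexity.* The adjoint is

$$
p_u=S_q^*\big(y_u-y_d+\mathcal Z^*[z_u-z_d]\big),\qquad q=f'(y_u).
$$

Hence $\|p_u\|_{L^1}+\|p_u\|_\infty\le CN$. Existence of a minimizer and the derivative formulas are proved as in [18, Section 3], where the boundary condition plays no role. They give $j'(u)=\alpha u+p_u$ and, by (7.2),

$$
j''(u)[h,h]\ge\alpha\|h\|_Q^2-\int_Qf''(y_u)\,p_u\,(S_qh)^2\ge(\alpha-CN\varepsilon^{-2})\|h\|_Q^2\ge\frac\alpha2\|h\|_Q^2 .
$$

The convex set $\mathcal K$ contains every global minimizer, so the minimizer is unique. As in [18, Theorem 7.3], strong monotonicity and the variational inequality give

$$
\tfrac\alpha2\|\bar u-U\|_Q\le\eta_u+\|p_U-P\|_Q .
$$

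*The adjoint error.* By (6.1), $Y+w=y_{U+r}$ with $\|r\|_\infty\le C\eta$. Apply (7.1) with $q$ equal to the difference quotient of $f$ between $y_U$ and $y_{U+r}$. This gives

$$
\|y_U-Y\|_\infty+\|z_U-Z\|_\infty\le C\eta/\varepsilon .
$$

Finally, with $q=f'(y_U)$,

$$
p_U-P-w_p=S_q^*\Big(\mathcal B^*w_p+y_U-Y+\mathcal Z^*[z_U-Z]-\big(f'(y_U)-f'(Y)\big)P\Big).
$$

The $L^2$ bound for $S_q$ completes the proof. □

*Remark 7.2.* The condition on $\alpha$ is polynomial in $\varepsilon^{-1}$ and $D^{-1}$, but it still describes weak control. We do not claim that its exponents are optimal. Theorem 2.1 involves no condition on $\alpha$.

## 8. Sharpness and manufactured examples

**Proposition 8.1.** *Let $\varepsilon$ be small.*

*(a) Under the hypotheses of Theorem 2.1, suppose that $y$ takes the value $y_c$ somewhere. Then there are reconstructions with arbitrarily small $\eta>0$ and $\|y-Y\|_\infty\ge c\eta/\varepsilon$.*

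*(b) For $a<1/2$ there are data satisfying (A1) and (A2), with $K,\nu$ independent of $\varepsilon$, for which the best constant in (2.3) is at least $e^{\kappa/(2\varepsilon)}$.*

*Proof.* (a) Take $(Y,Z)(t)=(y,z)(t-s)$ with $s>0$ small, enlarging $K$ to bound $y$ if necessary. The memory defect vanishes and $R=I(t)-I(t-s)$, so $\eta\le K\varepsilon s$. By (3.3), $\|y-Y\|_\infty\ge ms$.

(b) Fix a small $\beta>0$. Let $v=v_*(\varepsilon t)$ be independent of $x$, where $v_*$ increases smoothly from $-y_c$ to $-k/2$ on $[0,\tau_0]$ and is constant elsewhere. Define $z=\mathcal Z[y]$ and $I=y_t+f(y)+z$. Then

$$
J=v_*+\varphi'(v_*)v_*'+\beta\varphi(v_*)+O(\varepsilon).
$$

Since $y_c<\sqrt\kappa$ for $a<1/2$, (A2) holds if $v_*'$ is small. For $\varepsilon t\ge\tau_0$, the linearized system has constant coefficients and an eigenvalue $3\kappa/4+O(\varepsilon)$. Take $T=(\tau_0+1)/\varepsilon$, and perturb the source infinitesimally on a unit interval starting at $\tau_0/\varepsilon$. □

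We close with data for which (N) needs no numerical check. Fix $a<1/2$ and $\beta$ with $\beta g_0<k$. At rest, $J$ equals

$$
J_r=-y_c+\beta g_r\in(-\sqrt\kappa,\ -k+\beta g_0),
$$

and $g_r>0$. A prescribed drive $J$ is produced by solving $I_t+bI=\varepsilon(J-J_r)$. In the slow time $\tau=\varepsilon t$, motion on the lower branch is described by

$$
\gamma'=J-h_-(\gamma)-\beta\gamma .\tag{8.1}
$$

**Proposition 8.2.** *(a) (Heterogeneous oscillatory media.) Assume (A1) and (A2). If $|J|\le k-\beta g_0-\nu$ for $\tau\ge\tau_0:=(g_0-g_r-\nu)/(5k)$, then the exact state satisfies (N).*

*(b) (Local stimulation of an excitable medium.) Let $J=\big(1-\psi(\tau)\chi(\varepsilon x/\sqrt D)\big)J_r$, with smooth functions $0\le\chi,\psi\le1$. Let $\chi$ be supported in finitely many interior balls of radius $r$ and equal to one at their centers. Let $\psi$ rise from zero to one by the time $(g_0-g_r)/(10k)$, remain one until $\tau_f+s$, and vanish after $\tau_f+2s$. Here $\tau_f$ is the time at which the solution of (8.1) with $\chi=1$ and $\gamma(0)=g_r$ reaches $g_0$. If first $s$ and then $r$ are chosen small, there is $\nu>0$ such that the exact state satisfies (N) on every fixed slow horizon, for all small $\varepsilon$.*

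*Proof.* (a) As long as $|g|\le g_0$, comparison gives $|v|\le2k$, and hence $|g_t|<5k\varepsilon$. So the premise of (N) is not met before $\tau_0$. Its conclusion holds from then on.

(b) Assumptions (A1) and (A2) are clear. Since $J\le0$, (N) holds for $\sigma=-1$. By the continuation argument of Section 6, it suffices to verify (N) for $\sigma=1$ on an interval where (H) holds.

By (3.3) and (3.6), $g$ follows (8.1) up to $o(1)$ while $v\le-k/2$. Here we use that (8.1) is contractive, because $h_-$ is increasing. No onset occurs before $\tau_f-o(1)$, since $v\le-k$ as long as $g\le g_0$ everywhere. The centers have their first onset by $\tau_f+o(1)$. Otherwise the positive drift would carry $g$ above $g_0+\delta$ there, contrary to (3.3).

Consider the points at which $(1-\chi)J_r+k-\beta g_0\le(k-\beta g_0)/2$. By strict comparison in (8.1), their reduced solutions stay below $g_0-2\nu$ until $\tau_f+2s$, if $s$ and $\nu$ are small. This proves (N) up to $\tau_f+s$.

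At all first onsets, $g\ge g_r-o(1)$. So (5.2) holds for $t_1$ with a constant independent of $r$ and $s$. For small $r$, every point of the balls has therefore fired by $\tau_f+s/2$. A second onset requires $g<0$. For small $s$, this does not happen before $\tau_f+2s$.

Outside the balls, and everywhere after that time, $J=J_r$. Each remaining passage along the lower branch starts from $g\le g_r+o(1)$, and (8.1) preserves this bound. Thus the premise of (N) for $\sigma=1$ is not met after $\tau_f+s$. □

For these data, (2.3) holds for every reconstruction, with no hypothesis on the exact or computed solution. Case (a) allows any fixed number of beats in a medium with arbitrary slow heterogeneity within the stated bound. In case (b), the positions of the stimuli are arbitrary, and the estimate continues through the collisions of the resulting pulses.

## 9. Conclusion

For a medium that starts at rest and is driven slowly under (A1) and (A2), exponential growth of the reliability constant is due to threshold stimuli alone. Once these are excluded by (N), a residual of size $\eta$ shifts the local excitation history by a fraction $O(\eta)$ of the slow time scale. This gives a state estimate that is uniform in the stiffness and the diffusion, and a control estimate under a polynomial condition on the regularization.

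Explicit constants, three space dimensions, abrupt stimuli and states containing wave tips remain open. So does a parameter-uniform control estimate for small regularization.
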